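# Limits on the Strength of Linear and Semidefinite Relaxations of Bilinear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We measure a convex relaxation of a bilinear function on the unit cube by the largest ratio between its gap and the gap between the concave and convex envelopes. For functions with mixed-sign coefficients and a $k$-degenerate graph, with $k$ fixed and large, we show that the best ratio guaranteed by linear or semidefinite relaxations of subexponential size has order $\sqrt{k/\ln k}$. The McCormick inequalities and one semidefinite constraint attain this order. A constant factor below it, some bipartite function of $n$ variables requires size $\exp(\Omega(n))$, even from relaxations designed for that function, and approximating the envelope gap is NP-hard. Without a bound on the degeneracy, polynomial size cannot guarantee a polylogarithmic ratio. Relaxations of size $s$ whose constraints do not depend on the coefficients have worst-case ratio $\Omega((n/\ln s)^{1/8}/\sqrt{\ln n})$. The size bounds use a recent rank theorem of Pelleriti and Pokutta.

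**Keywords** Global optimization · Bilinear function · Extended formulation · Semidefinite programming

## 1 Introduction

Global optimization algorithms need relaxations that are both tight and small. We study how far these requirements are compatible for bilinear functions

$$b(x)=\sum_{ij\in E}a_{ij}x_ix_j,\qquad x\in H=[0,1]^n. \tag{1}$$

The envelopes $\mathrm{cav}[b](x)$ and $\mathrm{vex}[b](x)$ are the largest and smallest values of $\mathbb E\,b(X)$ over random vertices $X$ of $H$ with mean $x$. Their difference is the *convex hull gap* $\mathrm{chgap}[b](x)$.

A *relaxation* of $b$ is a convex set $R\subseteq H\times\mathbb R$ containing all points $(x,b(x))$. It has *ratio* at most $\rho$, where $\rho\ge1$, if

$$\sup\{z\mid (x,z)\in R\}-\inf\{z\mid (x,z)\in R\}\le\rho\,\mathrm{chgap}[b](x)\qquad\forall x\in H.$$

A convex set has *size* $s$ if it is an affine image of the solution set of an $s\times s$ linear matrix inequality. This includes linear formulations with $s$ inequalities and any number of additional variables.

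Luedtke, Namazifar and Linderoth [14] studied this ratio for the McCormick relaxation [15] and proved that it is below 2 when all coefficients are positive. They asked whether a constant also suffices for mixed signs. They further proposed looking for relaxations of manageable size that recover part of the strength of the convex hull.

Boland et al. [6] answered the first question: the worst McCormick ratio has order $\sqrt n$, already for bipartite graphs. (Hence the mixed-sign chromatic bound in Theorem 7 of the report version of [14] does not hold.) Their result concerns one relaxation, and there are two reasons to hope for better ones. First, their examples use the center of the cube, where Grothendieck's inequality makes a semidefinite relaxation accurate to a constant factor on bipartite graphs [2], and to $O(\log n)$ in general [1]. Second, formulations adapted to particular functions can be small and even exact [11].

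We show that neither semidefinite constraints nor adaptation to the function can guarantee a constant ratio at polynomial size. A graph is *$k$-degenerate* if every subgraph has a vertex of degree at most $k$. For each large fixed $k$, we prove that the best ratio guaranteed at subexponential size on such graphs has order $\sqrt{k/\ln k}$. The McCormick relaxation guarantees $O(\sqrt k)$, so in the worst case it is within $O(\sqrt{\ln k})$ of all these relaxations.

Earlier lower bounds for extended formulations [7, 9, 12, 13, 16] concern exact descriptions, or optimal values over a family of objectives. The comparison of semidefinite and McCormick relaxations in [19] also concerns optimal values. Here the function may be fixed, and the relaxation may err by a large multiple of the whole envelope gap. Our contribution is to construct functions for which even this weak guarantee implies inequalities that no small formulation can enforce. The last step uses the rank theorem in the preprint of Pelleriti and Pokutta [16].

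In §2 we prove the size bounds, first for single functions and then for relaxations that do not depend on the coefficients. In §3 we prove NP-hardness at the same threshold. In §4 we show that the order $\sqrt{k/\ln k}$ is attained. Open questions are collected in §5.

*Notation:* Sign vectors are multiplied coordinatewise, and $t_+=\max\{t,0\}$. A random sign vector is *$d$-wise uniform* if its restriction to any set of at most $d$ coordinates is uniform. The *psd rank* of a matrix $S$ is the least order of positive semidefinite matrices with $S_{\alpha\beta}=\mathrm{tr}(P_\alpha Q_\beta)$.

## 2 The size of strong relaxations

### 2.1 Preliminaries

Two known results will turn valid inequalities into size bounds.

**Theorem 1 ([10]; see also [16, Theorem 2.4])** *Let $K$ have size $s$. Take finitely many points $p_\beta\in K$ and affine functions $f_\alpha$ that are nonnegative on $K$. Then the matrix $(f_\alpha(p_\beta))$ has psd rank at most $s+1$.*

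**Theorem 2 ([16, Main Theorem 1])** *There are absolute constants $c_1,c_2>0$ with the following property. Let $\alpha,\beta$ be uniform on finite sets, and let $\varphi(\alpha),\psi(\beta)\in\{\pm1\}^m$ be $2d$-wise uniform, with $d\ge1$. Suppose $S_{\alpha\beta}=F_\beta(\varphi(\alpha))\in[0,1]$, where each $F_\beta$ is a polynomial of degree at most $d$. Obtain $\tilde\psi$ from $\psi(\beta)$ by flipping each coordinate independently with probability $\eta\in(0,1/2)$. If $\mathbb E F_\beta(\tilde\psi)\le-\delta<0$, then*

$$\mathrm{rank}_{\rm psd}(S)^2\ge c_2\,\delta\exp(c_1d\,\eta^{3/2}).$$

In [16] the theorem is stated in terms of the noise parameter $\sqrt{1-2\eta}$, which is at most $1-\eta$.

We write our examples as $b(x,y)=\langle x,Ay\rangle$, with $x$ in a unit cube and $y$ in a cube with bounds $[-1,1]$. Substituting $y=2x'-\mathbf 1$, halving, and dropping linear terms gives a bipartite function of the form (1) with coefficients $A_{ij}$. This preserves sizes and ratios. Adding unused variables does not affect any of the proofs.

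**Lemma 1** *Let $\ell$ be affine, with $b(x,y)=\langle x,Ay\rangle\le\ell(x)$ at every vertex of the box. Then $z\le2\rho\,\ell(x)$ is valid for every relaxation of $b$ with ratio at most $\rho$.*

*Proof* Replacing $y$ by $-y$ gives $|b|\le\ell$ at the vertices. Hence $-\ell\le\mathrm{vex}[b]\le\mathrm{cav}[b]\le\ell$ throughout the box. The relaxation contains the graph of $\mathrm{vex}[b]$, so its points satisfy

$$z\le\mathrm{vex}[b]+\rho\,(\mathrm{cav}[b]-\mathrm{vex}[b])\le(2\rho-1)\ell.\qquad\square$$

Our functions are built from random constraints on a code, with a variable for each local assignment. Related constructions give integrality gaps for semidefinite hierarchies in [4, 18].

Let $k=2^t\ge4$, index coordinates by $\mathbb F_2^t$, and define the Hadamard code

$$C=\{\pm((-1)^{\gamma\cdot i})_{i\in\mathbb F_2^t}\mid\gamma\in\mathbb F_2^t\}\subseteq\{\pm1\}^k.$$

It is a group of order $2k$, and distinct elements have inner product $0$ or $-k$. Call a set $T$ of coordinates a *check* if $\prod_{i\in T}c_i=1$ for all $c\in C$. Equivalently, $|T|$ is even and the elements of $T$ sum to zero. A nonempty check therefore has at least four elements, and there are at most $k^{h-1}/h!$ checks of size $h\ge4$. Put

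$$\theta=\sqrt{2k\ln(2k)},\qquad\rho_k=\frac{k}{8\theta},\qquad\Psi(v)=\sum_{c\in C}(\langle c,v\rangle-\theta)_+ .$$

The function $\Psi$ is constant on cosets of $C$, and $\rho_k\ge1$ for $k\ge1024$. If $k$ is the largest power of two not exceeding an integer $k'$, then

$$\rho_k\ge\tfrac1{25}\sqrt{k'/\ln k'}. \tag{2}$$

**Lemma 2** *For uniform $v\in\{\pm1\}^k$, we have $\mathbb E\exp(\theta\Psi(v)/k)\le e$ and $\mathbb E\Psi(v)\le\theta/2$.*

*Proof* For $S\subseteq C$ let $g_S=\sum_{c\in S}c$. Then $\|g_S\|_2^2\le k|S|$ and $\Psi(v)=\max_S(\langle g_S,v\rangle-\theta|S|)$. With $\lambda=\theta/k$,

$$\mathbb Ee^{\lambda\Psi(v)}\le\sum_{S\subseteq C}e^{(\lambda^2k/2-\lambda\theta)|S|}=\Big(1+\frac1{2k}\Big)^{2k}\le e.$$

Jensen's inequality gives $\mathbb E\Psi\le k/\theta\le\theta/2$. □

Let $e_1,\dots,e_M$ be ordered $k$-tuples, each consisting of distinct elements of $[N]=\{1,\dots,N\}$. Write $y[w]$ for the restriction of $y\in\mathbb R^N$ to $e_w$. For $y\in\{\pm1\}^N$ and $c\in C^M$, define

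$$\psi(y,c)=(c_w\,y[w])_{w\in[M]}\in\{\pm1\}^{kM}.$$

This map is a group homomorphism. We denote its image by $W$. The next lemma is a first-moment count, proved in the appendix.

**Lemma 3** *Let $M\ge N\ge2k$ and $d=\lfloor N^2/(50k^3M)\rfloor$. If the tuples are independent and uniformly random, then with probability at least $5/6$ the uniform distribution on $W$ is $2d$-wise uniform.*

Every coset of $W$ is then $2d$-wise uniform as well. We always apply Theorem 2 with the elements of a coset as row strings and the strings $\psi(y,c)$ as column strings.

**Lemma 4** *If $M=N$, then for any tuples there is a coset of $W$ whose elements $u$ all satisfy*

$$\sum_w\Psi(u_w\,y[w])\le\theta N\qquad\forall y\in\{\pm1\}^N. \tag{3}$$

*Proof* Fix $y$ and choose $u$ uniformly. The summands are independent. By Lemma 2 and Markov's inequality, (3) fails for this $y$ with probability at most $e^Ne^{-\theta^2N/k}=(e/(4k^2))^N<2^{-N}$. Thus some $u$ satisfies (3) for all $y$. Multiplying $u$ by $\psi(y',c')$ only replaces $y$ by $yy'$ in the sum. □

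### 2.2 Relaxations of a single function

In the two theorems of this section, the relaxation may depend on the function in any way. It need not be efficiently constructible.

**Theorem 3** *There is a constant $k_0$ such that, for all $k\ge k_0$ and $n\ge4^k$, some bilinear function of $n$ variables, with coefficients $\pm1$ and a $k$-degenerate bipartite graph, has the following property. Every relaxation with ratio at most $\frac1{25}\sqrt{k/\ln k}$ has size at least $\exp(n/3^k)$.*

**Theorem 4** *Let $n$ be sufficiently large and put $\lambda_n=\exp(\sqrt{\ln n}/10)$. There is a bilinear function of $n$ variables, with coefficients $\pm1$ and a bipartite graph, for which every relaxation with ratio at most $\lambda_n$ has size at least $\exp(\lambda_n)$.*

Both theorems use one construction. Let $A$ have a row for each $(w,a)\in[M]\times\{\pm1\}^k$, with

$$(Ay)_{w,a}=\langle a,y[w]\rangle .$$

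A string $u\in\{\pm1\}^{kM}$ selects the rows $I_u=\{(w,a)\mid a\in u_wC\}$. The function does not depend on $u$. Instead, $u$ specifies a face of the box, on which the variables $x_i$ of unselected rows vanish. We arrange that the convex hull gap is small on many such faces. A strong relaxation must then satisfy one inequality for each of them.

**Lemma 5** *Suppose $W$ is $2d$-wise uniform. Let $r\ge1$ be an integer with $rk\le d$, and let $\vartheta>0$ satisfy $\rho:=k^r/(8\vartheta)\ge1$. Suppose every $u$ in some coset of $W$ satisfies*

$$\sum_{i\in I_u^r}\big((A^{\otimes r}y)_i-\vartheta\big)_+\le\vartheta M^r\qquad\forall y\in\{\pm1\}^{N^r}. \tag{4}$$

*If $b(x,y)=\langle x,A^{\otimes r}y\rangle$ has a relaxation of size $s$ and ratio at most $\rho$, then*

$$(s+1)^2\ge\frac{c_2}{8\rho}\exp\big(c_1d\,(8\rho rk)^{-3/2}\big). \tag{5}$$

*Proof* For $u$ in the coset, set

$$\ell_u(x)=\vartheta M^r+\vartheta\sum_ix_i+k^r\sum_{i\notin I_u^r}x_i .$$

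At a vertex, each entry $\zeta_i$ of $A^{\otimes r}y$ is at most $k^r$, and $x_i\zeta_i\le\vartheta x_i+(\zeta_i-\vartheta)_+$. Hence (4) gives $b\le\ell_u$. By Lemma 1, the affine function

$$f_u=\frac{2\rho\,\ell_u(x)-z}{2\rho\,(kM)^r}$$

is nonnegative on the relaxation.

Given $(y,c)\in\{\pm1\}^N\times C^M$, let $x^y$ be the indicator vector of $\{(w,y[w])\mid w\in[M]\}^r$. It has $M^r$ ones, and $b(x^y,y^{\otimes r})=(kM)^r$. Since $2\vartheta/k^r=1/(4\rho)$, the value of $f_u$ at this point of the graph of $b$ is

$$F_{y,c}(u)=\Delta_y(u)-\frac1{4\rho}.$$

Here $\Delta_y(u)$ is the fraction of $(w_1,\dots,w_r)\in[M]^r$ for which $u_{w_h}\notin y[w_h]C$ for some $h$. On the coset, these values lie in $[0,1]$.

The function $\Delta_y$ is an average of indicators. Each depends on at most $rk$ coordinates of $u$ and vanishes at $u=\psi(y,c)$. Thus $F_{y,c}$ has degree at most $d$. For $\eta=1/(8\rho rk)$, a union bound gives

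$$\mathbb EF_{y,c}(\tilde\psi)\le rk\eta-\frac1{4\rho}=-\frac1{8\rho}.$$

Theorems 1 and 2 now yield (5). □

*Proof of Theorem 3* By (2), it suffices to treat large powers of two $k$ and the ratio $\rho_k$. Let $M=N=\lfloor n/(2^k+1)\rfloor$ and take tuples from Lemma 3. Then $d=\lfloor N/(50k^3)\rfloor\ge k$.

The function $\langle x,Ay\rangle$ has at most $n$ variables. Each $x$-variable has $k$ neighbors, so its graph is $k$-degenerate. For $r=1$ and $\vartheta=\theta$, condition (4) is exactly (3), which Lemma 4 provides. Since $8\rho_k\le\sqrt k$, inequality (5) gives

$$(s+1)^2\ge c_2k^{-1/2}\exp(c_1dk^{-9/4}).$$

The exponent is $\Omega(n/(2^kk^6))$. For large $k$ and $n\ge4^k$, this implies $s\ge\exp(n/3^k)$. □

For Theorem 4 we amplify the ratio by tensor powers, as is done for matrix norms in [5]. We need a version of Lemma 4 that survives this operation. It is proved in the appendix. Let $A_u$ be the submatrix of $A$ with rows $I_u$.

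**Lemma 6** *Let $k=256$, let $N$ be sufficiently large, and let $M=\lceil N^{5/3}\rceil$. There are tuples satisfying the conclusion of Lemma 3, and a coset of $W$, such that every $u$ in the coset satisfies*

$$\|A_uy\|_4^4\le14k^3(M/N)\|y\|_4^4\qquad\forall y\in\mathbb R^N.$$

*Proof of Theorem 4* Apply Lemma 6 with $N=\lceil\exp\sqrt{\ln n}\,\rceil$, and put $r=\lfloor(\ln N)/5\rfloor$. The function in Lemma 5 has $(2^kM)^r+N^r\le N^{2r}\le n$ variables.

Applying Lemma 6 to one tensor factor at a time gives $\|A_u^{\otimes r}y\|_4^4\le(14k^3M)^r$ for all $y\in\{\pm1\}^{N^r}$. Since $(\zeta-\vartheta)_+\le\zeta^4/\vartheta^3$, condition (4) holds with $\vartheta=(14k^3)^{r/4}$.

For large $N$, the resulting ratio $\rho=\frac18(256/14)^{r/4}$ lies between $N^{0.14}$ and $N^{0.15}$. Also $d=\Theta(N^{1/3})\ge rk$. The exponent in (5) is therefore at least $N^{1/3-0.225-o(1)}\ge N^{0.105}$. The result follows because $\lambda_n\le N^{0.1}$. □

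### 2.3 Relaxations that do not depend on the coefficients

A *universal relaxation* is a convex set $Q\subseteq H\times\mathbb R^{\binom n2}$ containing every point $(x,(x_ix_j)_{i<j})$ with $x\in H$. It relaxes each function (1) by

$$R_b=\Big\{\Big(x,\sum_{ij\in E}a_{ij}Y_{ij}\Big)\ \Big|\ (x,Y)\in Q\Big\}.$$

Examples include the McCormick relaxation, any fixed family of cuts for the Boolean quadric polytope, and the levels of the RLT and Lasserre hierarchies. At polynomial size, all such relaxations lose a power of $n$.

**Theorem 5** *There is an absolute constant $c>0$ with the following property. For every universal relaxation of size $s\ge2$ in $n\ge2$ variables, some bipartite function $b$ with coefficients $\pm1$ makes the ratio of $R_b$ at least*

$$\frac{c}{\sqrt{\ln n}}\Big(\frac n{\ln s}\Big)^{1/8}.$$

*Proof* Let $k\ge1024$ be a power of two. Put $M=N=\lfloor n/(2k+1)\rfloor$ and suppose $d=\lfloor N/(50k^3)\rfloor\ge1$. Take tuples from Lemma 3 and a coset from Lemma 4. For $u$ in the coset, define

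$$b_u(x,y)=\sum_{w}\sum_{c\in C}x_{w,c}\,\langle c,u_w\,y[w]\rangle .$$

These functions share the same $(2k+1)N\le n$ variables. By (3), $b_u\le\ell(x):=\theta N+\theta\sum x_{w,c}$ at all vertices.

Suppose every $R_{b_u}$ has ratio at most $\rho_k$. By Lemma 1, the linearization of $2\rho_k\ell-b_u$ is nonnegative on $Q$. Given $(y,c)\in\{\pm1\}^N\times C^N$, evaluate it at the vertex $(x,y)$ in which exactly the variables $x_{w,c_w}$ equal one. The value is

$$\frac{kN}2-\langle u,\psi(y,c)\rangle=2kN\Big(\frac{\mathrm{dist}(u,\psi(y,c))}{kN}-\frac14\Big),$$

where dist is Hamming distance. After division by $2kN$, this is the shifted Hamming matrix of [16]. Its entries lie in $[0,1]$ and have degree one in $u$. Theorems 1 and 2 apply with $\eta=\delta=1/8$, and give $d=O(\ln s)$.

Consequently there is an absolute constant $c_3\ge2$ such that, whenever $k^4<n/(c_3\ln s)$, we have $d\ge1$ and some $R_{b_u}$ has ratio greater than $\rho_k$. Taking the largest such power of two proves the theorem. If there is none with $k\ge1024$, then $n/\ln s$ is bounded, and the claim holds for small $c$ because every ratio is at least one. □

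## 3 Hardness of approximating the convex hull gap

A relaxation can be large and still admit efficient optimization. To cover this possibility we use a theorem of Chan.

An instance has disjoint variable sets $V_1,\dots,V_k$ and a probability distribution on constraints $w$. Each constraint consists of a tuple $e_w\in V_1\times\dots\times V_k$ and a vector $u_w\in\{\pm1\}^k$. A sign assignment $y$ satisfies $w$ if $u_w\,y[w]\in C$.

**Theorem 6 ([8])** *Fix $k\ge3$, $\varepsilon>0$, and a proper subgroup $C$ of $\{\pm1\}^k$ whose uniform distribution is $2$-wise uniform. It is NP-hard to distinguish instances in which some assignment satisfies weight at least $1-\varepsilon$ from instances in which every assignment satisfies weight at most $|C|/2^k+\varepsilon$.*

**Theorem 7** *Fix a sufficiently large $k$. Given a rational bilinear function $b$ with a $k$-degenerate bipartite graph and a rational point $x\in H$, it is NP-hard to compute a number between $\mathrm{chgap}[b](x)$ and $\frac1{25}\sqrt{k/\ln k}\;\mathrm{chgap}[b](x)$.*

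*Proof* By (2), it suffices to treat powers of two and the factor $\rho_k$. Use the Hadamard code $C$, which is $3$-wise uniform, and $\varepsilon=|C|/2^k\le1/2$. Consider

$$b(x,y)=\mathbb E_w\sum_{c\in C}x_{w,c}\,\langle c,u_w\,y[w]\rangle$$

at the point with $x_{w,c}=1/(2k)$ and $y=0$.

Suppose an assignment $y^*$ satisfies weight at least $1-\varepsilon$. Choose $g\in C$ uniformly, and obtain $y^g$ from $y^*$ by multiplying the variables in $V_i$ by $g_i$. Then $\mathbb Ey^g=0$.

For a satisfied constraint $w$, the vector $u_w\,y^g[w]$ is uniform in $C$. Let $X_{w,c}$ indicate that it equals $c$. For the other constraints, choose $X_{w,c}\in\{0,1\}$ independently of $g$, with mean $1/(2k)$. Then $\mathbb E\,b(X,y^g)\ge(1-\varepsilon)k$. Negating $y^g$ negates this value, so the convex hull gap is at least $k$.

Now suppose every assignment satisfies weight at most $2|C|/2^k$. Fix $y$ and apply this bound to $y^g$ for all $g\in\{\pm1\}^k$. It follows that $u_w\,y[w]$ falls in each coset of $C$ with at most twice the uniform probability. Since $\Psi$ is nonnegative and constant on cosets, Lemma 2 gives $\mathbb E_w\Psi(u_w\,y[w])\le\theta$. Hence

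$$|b(x,y)|\le\theta+\theta\,\mathbb E_w\sum_cx_{w,c}$$

at all vertices, and the gap at our point is at most $4\theta$. The two cases differ by a factor of at least $k/(4\theta)=2\rho_k$. □

## 4 A relaxation that attains the threshold

Consider the McCormick inequalities for $Y_{ij}$, $ij\in E$, together with

$$Y_{ii}=x_i\quad(i\in[n]),\qquad\begin{pmatrix}1&x^T\\x&Y\end{pmatrix}\succeq0. \tag{6}$$

Setting $z=\sum a_{ij}Y_{ij}$ gives a standard relaxation of size $O(n+|E|)$; compare [3]. It is valid because it contains $(x,b(x))$ for every vertex $x$ of $H$.

Throughout this section we fix $x\in H$, and put $p_i=\min\{x_i,1-x_i\}$ and $\Gamma=\mathrm{chgap}[b](x)$. We set $a_{ij}=0$ for non-edges.

### 4.1 Preliminaries

The argument of [14] reduces the McCormick ratio to half-integral points. For (6) we need lower bounds on $\Gamma$ at arbitrary points.

**Lemma 7** *Let $I_1,J_1,\dots,I_q,J_q$ be pairwise disjoint vertex sets. Let $\xi_i$ be random variables with $|\xi_i|\le1$ and $\mathbb E|\xi_i|\le p_i$. Then*

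$$\sum_{\beta=1}^q\ \sum_{i\in I_\beta,\,j\in J_\beta}a_{ij}\,\mathbb E\xi_i\xi_j\le8\Gamma .$$

*Proof* Set $\xi_i=0$ outside these sets. Let $\tau_i=1$ if $x_i\le1/2$, and $\tau_i=-1$ otherwise. For any signs $\sigma_i$, the point

$$Z_i=x_i+\tfrac14\big(\tau_i(|\xi_i|-\mathbb E|\xi_i|)+\sigma_i\xi_i\big)$$

lies in $H$. Draw one uniform sign for each $\beta$, independently of everything else. Form $Z^+$ by using it as $\sigma_i$ on $I_\beta\cup J_\beta$. Form $Z^-$ by reversing it on $J_\beta$. Both random points have mean $x$, so $\mathbb Eb(Z^+)-\mathbb Eb(Z^-)\le\Gamma$. This difference is one eighth of the stated sum. □

For $F\subseteq E$ let $\mu(F)=\sum_{ij\in F}|a_{ij}|\min\{p_i,p_j\}$. The McCormick gap equals $\mu(E)$ [14].

As in [6], we use Khintchine's inequality [17]. Combined with Cauchy–Schwarz, it gives, for independent uniform signs $\varepsilon_j$,

$$\mathbb E\Big|\sum_{j=1}^m\alpha_j\varepsilon_j\Big|\ge\frac1{\sqrt{2m}}\sum_{j=1}^m|\alpha_j| . \tag{7}$$

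**Lemma 8** *Orient the graph with outdegrees at most $k$, and let $L=2^t$ for an integer $t\ge0$. Among the edges $ij$ with $Lp_i\le p_j$, let $E_1$ consist of those directed from $i$ to $j$, and $E_2$ of those directed from $j$ to $i$. Then*

$$\mu(E_1)\le32\sqrt{2\lceil k/(t+1)\rceil}\;\Gamma,\qquad\mu(E_2)\le32\sqrt{2(1+k/L)}\;\Gamma .$$

*Proof* Consider either edge set. By averaging, there is a vertex partition $(I,J)$ such that its edges with $Lp_i\le p_j$, $i\in I$ and $j\in J$, directed as specified, carry at least a quarter of its $\mu$-weight. Call these edges $F$. Let $U$ be uniform on $[0,1]$, and let $\varepsilon_1,\dots,\varepsilon_n$ be uniform signs, all independent.

For $E_1$, put $\xi_j=\varepsilon_j\mathbf 1[U\le p_j]$ for $j\in J$. If $i\in I$ has no $F$-neighbors, put $\xi_i=0$. Otherwise split them into $t+1$ groups, possibly empty, of size at most $\lceil k/(t+1)\rceil$. Let $S_h$ be the sum of $a_{ij}\varepsilon_j$ over group $h$. Let $g_h$ be its sign, with ties broken by independent fair coins. Put

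$$\xi_i=g_0\,\mathbf 1[g_0=\dots=g_t]\,\mathbf 1[U\le Lp_i].$$

Then $\mathbb E|\xi_i|=p_i$, and $\mathbb E\xi_i\xi_j=0$ for $j\in J$ with $ij\notin F$. When $U\le Lp_i$, every $F$-neighbor of $i$ has $\xi_j=\varepsilon_j$. Therefore

$$\sum_{j\in J}a_{ij}\,\mathbb E\xi_i\xi_j=Lp_i\,2^{-t}\sum_h\mathbb E|S_h|=p_i\sum_h\mathbb E|S_h|.$$

Inequality (7) and Lemma 7 give the first bound.

For $E_2$, take further independent Bernoulli variables $B_i$ with mean $1/L$. For $i\in I$ and $j\in J$, put

$$\xi_i=\varepsilon_iB_i\mathbf 1[U\le Lp_i],\qquad\xi_j=\mathrm{sign}\Big(\sum_{i:\,ij\in F}a_{ij}\xi_i\Big),$$

with $\mathrm{sign}(0)=0$. Then $\mathbb E|\xi_i|\le p_i$, and $\xi_j$ vanishes unless $U\le p_j$. Again, pairs outside $F$ contribute zero.

Let $K_j=\sum_{i:\,ij\in F}B_i$. Given $\xi_i\ne0$, its mean is at most $1+k/L$. Applying (7) conditionally on $U$ and the $B_i$, and then Jensen's inequality, gives

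$$\sum_{i\in I}a_{ij}\,\mathbb E\xi_i\xi_j\ge\sum_{i:\,ij\in F}|a_{ij}|\,\mathbb E\frac{|\xi_i|}{\sqrt{2K_j}}\ge\frac{\sum_{i:\,ij\in F}|a_{ij}|p_i}{\sqrt{2(1+k/L)}},$$

where $0/0=0$. Lemma 7 gives the second bound. □

### 4.2 The approximation guarantee

**Theorem 8** *For bilinear functions with a $k$-degenerate graph, $k\ge2$, the McCormick relaxation has ratio $O(\sqrt k)$, and adding (6) gives ratio $O(\sqrt{k/\ln k})$. For arbitrary graphs, the latter relaxation has ratio $O(n^{1/4})$. The implied constants are absolute.*

*Proof* A $k$-degenerate graph has an orientation with outdegrees at most $k$ and a proper coloring with $k+1$ colors. The McCormick bound is Lemma 8 with $t=0$.

Let $Y$ satisfy (6) and the McCormick inequalities, and put $D=Y-xx^T$. It suffices to bound $|\sum_{ij\in E} a_{ij}D_{ij}|$ by the stated multiples of $\Gamma$. The McCormick inequalities give $|D_{ij}|\le\min\{p_i,p_j\}$ on edges. By (6), $D_{ij}=\langle v_i,v_j\rangle$ for vectors with $\|v_i\|^2\le p_i$.

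Vertices with $p_i=0$ contribute nothing. Divide the others into classes $V_m=\{i\mid2^{-m-1}<p_i\le2^{-m}\}$. Edges whose class indices differ by more than $t$ belong to $E_1\cup E_2$, so they contribute at most $\mu(E_1)+\mu(E_2)$.

For the remaining edges, consider disjoint sets $I\subseteq V_{m+h}$ and $J\subseteq V_m$. Grothendieck's inequality (see [2]), with its absolute constant $K_G$, gives

$$\Big|\sum_{I\times J}a_{ij}D_{ij}\Big|\le K_G\,2^{-m-h/2}\max_{\varepsilon\in\{\pm1\}^n}\sum_{I\times J}a_{ij}\varepsilon_i\varepsilon_j .$$

For a maximizing $\varepsilon$, the variables $\xi_i=\varepsilon_i\mathbf 1[U\le2^{-m-h-1}]$ on $I\cup J$ satisfy the hypotheses of Lemma 7. Hence any family of vertex-disjoint pairs $(I,J)$ with the same $h$ contributes at most $16K_G2^{h/2}\Gamma$ in total.

For each $h\ge1$, the pairs $(V_{m+h},V_m)$ form two such families, according to the parity of $\lfloor m/h\rfloor$. For $h=0$, write the colors in binary and group edges by the first bit in which their end colors differ. For a given bit, take one pair $(I,J)$ for each class and each common prefix. This gives $\lceil\log_2(k+1)\rceil$ families. Altogether,

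$$\Big|\sum_{ij\in E}a_{ij}D_{ij}\Big|\le\mu(E_1)+\mu(E_2)+O(2^{t/2}+\ln k)\,\Gamma .$$

Lemma 8 with $t=\lceil\frac12\log_2k\rceil$ bounds this by $O(\sqrt{k/\ln k})\,\Gamma$.

For an arbitrary graph, take $k=n$ and direct every edge toward an endpoint with the smaller value of $p$. Then $\mu(E_1)=0$, and the same choice of $t$ gives $O(n^{1/4})\,\Gamma$. □

At a half-integral point there is at most one nonempty class. For a bipartite graph, one pair $(I,J)$ then suffices, and the proof gives a constant ratio at that point. Thus half-integral points, which determine the McCormick ratio in [14], cannot reveal the lower bounds of §2.

## 5 Concluding remarks

Theorems 3 and 8 identify a threshold of order $\sqrt{k/\ln k}$ for $k$-degenerate graphs, with $k$ fixed and large. A relaxation of size $O(kn)$ reaches it, and a constant-factor improvement beyond it requires exponential size. By Theorem 7, polynomial-time methods face the same threshold unless P = NP. These are worst-case statements with large constants. They also need coefficients of both signs, since the ratio is below 2 for positive coefficients [14].

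The dependence on $n$ alone is not settled. For universal relaxations of polynomial size, the optimal exponent lies between $1/8$ and $1/4$. For relaxations designed for one function, Theorem 4 excludes polylogarithmic ratios at polynomial size, but we have not shown that a power of $n$ must be lost.

## 6 Appendix

### 6.1 Proof of Lemma 3

A character of $\{\pm1\}^{kM}$ is specified by sets $T_1,\dots,T_M$ of positions in the tuples. It has mean zero on $W$ unless every $T_w$ is a check and every element of $[N]$ occurs an even number of times in the selected positions. We must exclude nonempty selections of this kind with at most $2d$ positions.

A nonempty selection of checks has $2j$ positions for some $j\ge2$, and they lie in $q\le j/2$ tuples. If all multiplicities are even, the positions can be paired so that paired entries agree. There are $(2j-1)!!\le j^j$ pairings. Revealing the entries in order shows that each pairing succeeds with probability at most $(2/N)^j$.

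Let $\kappa=\sum_{h\ge4}1/h!<0.1$. There are at most $(M^q/q!)\,k^{2j-q}\kappa^q$ selections with given $j$ and $q$. For $j\le d$ we have $M/(kj)\ge1$. The expected number of bad selections with $2j$ positions is therefore at most

$$\Big(\frac{2k^2j}N\Big)^j\sum_{q\le j/2}\Big(\frac M{kj}\Big)^q\frac{(\kappa j)^q}{q!}\le\Big(\frac{4e^{2\kappa}k^3jM}{N^2}\Big)^{j/2}\le10^{-j/2}.$$

The sum over $j\ge2$ is less than $1/6$. □

### 6.2 Proof of Lemma 6

Choose the tuples at random. By Chernoff's bound, with probability $1-o(1)$ every element lies in at most $2kM/N$ tuples. The probability that some pair of elements lies in seven tuples is at most $N^2(Mk^2/N^2)^7=o(1)$. Fix tuples for which the degree bound holds, every pair lies in at most six tuples, and the conclusion of Lemma 3 holds.

For $v\in\mathbb R^k$,

$$\sum_{c\in C}\langle c,v\rangle^4=2k\sum_{i_1+i_2+i_3+i_4=0}v_{i_1}v_{i_2}v_{i_3}v_{i_4}\le2k\big(3k\|v\|_4^4+P(v)\big).$$

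Here $P$ collects the terms with four distinct indices. In the other terms the indices agree in pairs, and their sum is at most $3\|v\|_2^4\le3k\|v\|_4^4$. Put $q_u(y)=\sum_wP(u_w\,y[w])$. The degree bound gives

$$\|A_uy\|_4^4\le12k^3(M/N)\|y\|_4^4+2k\,q_u(y). \tag{8}$$

Fix $y$ with $\|y\|_4\le1$ and choose $u$ uniformly. The summands of $q_u(y)$ are independent and have mean zero. The summand for $w$ has absolute value at most $k^3\max y_i^2y_j^2$, with the maximum over distinct $i,j\in e_w$. By the bound on pairs, the squares of these bounds sum to at most $6k^6$. Hoeffding's inequality gives

$$\Pr[q_u(y)>N^{3/5}]\le\exp\big(-N^{6/5}/(12k^6)\big).$$

The unit ball contains $\exp(O(N\ln N))$ points of the grid $N^{-2}\mathbb Z^N$. Hence some $u$ has $q_u\le N^{3/5}$ at all of them. Rounding a point of the ball toward zero onto the grid changes $q_u$ by $O(M/N^2)=o(1)$. For large $N$ we obtain $q_u\le k^2M/N$ on the whole ball. By (8) and homogeneity, the required bound holds for this $u$.

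Multiplying $u$ by an element of $W$ only permutes the rows of $A_u$ and changes the signs of some columns. The bound therefore holds on the whole coset. □

## References

1. Alon, N., Makarychev, K., Makarychev, Y., Naor, A.: Quadratic forms on graphs. *Invent. Math.* **163**, 499–522 (2006)
2. Alon, N., Naor, A.: Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* **35**, 787–803 (2006)
3. Anstreicher, K.: Semidefinite programming versus the reformulation-linearization technique for nonconvex quadratically constrained quadratic programming. *J. Global Optim.* **43**, 471–484 (2009)
4. Bhaskara, A., Charikar, M., Guruswami, V., Vijayaraghavan, A., Zhou, Y.: Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph. In: *SODA* (2012)
5. Bhaskara, A., Vijayaraghavan, A.: Approximating matrix $p$-norms. In: *SODA* (2011)
6. Boland, N., Dey, S., Kalinowski, T., Molinaro, M., Rigterink, F.: Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. *Math. Program.* **162**, 523–535 (2017)
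7. Braun, G., Fiorini, S., Pokutta, S., Steurer, D.: Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.* **40**, 756–772 (2015)
8. Chan, S.O.: Approximation resistance from pairwise-independent subgroups. *J. ACM* **63**(3), Article 27 (2016)
9. Fiorini, S., Massar, S., Pokutta, S., Tiwary, H., de Wolf, R.: Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* **62**(2), Article 17 (2015)
10. Gouveia, J., Parrilo, P., Thomas, R.: Lifts of convex sets and cone factorizations. *Math. Oper. Res.* **38**, 248–264 (2013)
11. Gupte, A., Kalinowski, T., Rigterink, F., Waterer, H.: Extended formulations for convex hulls of graphs of bilinear functions. arXiv:1702.04813 (2017)
12. Kothari, P., Lin, A.: Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026)
13. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: *STOC* (2015)
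14. Luedtke, J., Namazifar, M., Linderoth, J.: Some results on the strength of relaxations of multilinear functions. Technical Report 1678, University of Wisconsin-Madison (2010); *Math. Program.* **136**, 325–351 (2012)
15. McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: Part I. *Math. Program.* **10**, 147–175 (1976)
16. Pelleriti, N., Pokutta, S.: Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578 (2026)
17. Szarek, S.: On the best constants in the Khinchin inequality. *Studia Math.* **58**, 197–208 (1976)
18. Tulsiani, M.: CSP gaps and reductions in the Lasserre hierarchy. In: *STOC* (2009)
19. Watanabe, H., Sato, T., Nakata, K., Kobayashi, K.: Forest characterization of when SDP-RLT strengthens RLT for bilinear terms. arXiv:2610.27727 (2026)
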